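# Step sizes versus relative errors in the contraction-proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how the relative errors admissible in the contraction-proximal point algorithm depend on its step sizes $c_n\ge1$. For any vanishing, nonsummable anchoring weights $\lambda_n$, we construct one step sequence that gives norm convergence under every sequence of relative tolerances $\eta_n\to0$. For $\lambda_n=(n+2)^{-p}$ with $0<p\le1$, this is possible with steps of size at most $\exp((n+1)^\varepsilon)$, for any $\varepsilon>0$, and impossible with steps of size $\exp(n^{o(1)})$. For the same weights and steps confined to $[1,M_n]$, where $M_n=\lfloor\mu(n+1)^q\rfloor$, $\mu\ge1$ and $0\le q<p$, the best steps have the exact threshold $\eta_n^2=\lambda_n(M_n+1)^2/(2M_n)$.

**MSC:** 47H05; 47J25; 65J15; 90C25

**Keywords:** maximal monotone operator; proximal point algorithm; relative error; step size; lower bound

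## 1 Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, with resolvents $J_c=(\mathrm{Id}+cA)^{-1}$, and suppose that the inclusion
$$0\in A\hat x$$
has a nonempty solution set $S$. The proximal point algorithm (PPA) $x_{n+1}=J_{c_n}(x_n+e_n)$ [1] may converge only weakly, even when the errors $e_n$ vanish [2]. Xu [3] and Kamimura and Takahashi [4] obtained norm convergence by adding an anchor $u\in\mathcal H$:
$$y_n=J_{c_n}(x_n+e_n),\qquad x_{n+1}=\lambda_nu+(1-\lambda_n)y_n. \tag{1}$$
This is the contraction-proximal point algorithm (CPPA). We study it under the relative criterion
$$\|e_n\|\le\eta_n\|y_n-x_n\|,\qquad 0\le\eta_n<1. \tag{2}$$
For the PPA, Rockafellar [1] used (2) with summable tolerances, and Han and He [5] with square-summable ones. Ceng, Wu and Yao [6] carried the latter condition over to the CPPA with $c_n\to\infty$. Tian and Wang [7] then proved that $(x_n)$ converges in norm to the projection $P_S(u)$ if

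(i) $c_n\ge c>0$;

(ii) $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;

(iii) either $\sum\eta_n^2<\infty$ or $\eta_n^2/\lambda_n\to0$.

To our knowledge, later extensions such as [8, 9] retain conditions of type (iii). Constant tolerances are admissible when a correcting projection is added to the PPA [10]. Recent sharpness results for anchored methods concern absolute errors [11] or vanishing steps [12].

Conditions (i)–(iii) treat the steps and the errors separately. We ask how far (iii) can be weakened by choosing the steps, with the algorithm and the weights unchanged. Throughout we assume (ii) and, after rescaling $A$, that $c_n\ge1$. We say that $(c_n)$ *tolerates* $(\eta_n)$ if $x_n\to P_S(u)$ for all $\mathcal H$, $A$, $u$, $x_0$ and all errors satisfying (2). We call $(c_n)$ *unstable for* $(\eta_n)$ if some such choice makes $(x_n)$ unbounded.

Our first result is that a single step sequence, depending only on $(\lambda_n)$, tolerates every null sequence $(\eta_n)$. Our main concern is how large the steps must be. For
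$$\lambda_n=(n+2)^{-p},\qquad 0<p\le1, \tag{3}$$
we prove the following.

(a) For each $\varepsilon>0$, some steps $c_n\le\exp((n+1)^\varepsilon)$ tolerate all null sequences. Any steps of size $\exp(n^{o(1)})$ are unstable for some null sequence.

(b) More precisely, let $c_n\le e^{h_n}$, where $h_n>0$ is nondecreasing and, for large $n$, $h_n/n$ is nonincreasing and $\log h_n\ge(\log n)^{1/3}$. A nonincreasing $(\eta_n)$ is tolerated by some such steps if $\eta_n^2\log n/\log h_n\to0$, and by none if this quotient is unbounded.

(c) Let $c_n\le M_n$, and put
$$M_n=\lfloor\mu(n+1)^q\rfloor\quad(\mu\ge1,\ 0\le q<p),\qquad \kappa_n=\frac{2M_n}{(M_n+1)^2}\,\frac{\eta_n^2}{\lambda_n}. \tag{4}$$
Then $(\eta_n)$ is tolerated by some such steps if $\limsup\kappa_n<1$, and by none if $\liminf\kappa_n>1$.

Our steps depend on the digits of $n$, like the silver step sizes [13], which were designed to accelerate gradient descent. The use of rotations to defeat (2) goes back at least to [10]. The lower bounds in (a) and (b) need a second mechanism: steps that are safe against all rotations are so uneven that a separable nonlinear operator makes the iteration diverge.

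Section 2 collects the lemmas, Section 3 proves convergence, and Section 4 proves the lower bounds.

## 2 Some lemmas

We use the following facts from [14]. Each $J_c$ is defined on $\mathcal H$ and satisfies
$$\|J_cx-J_cy\|^2+\|(x-J_cx)-(y-J_cy)\|^2\le\|x-y\|^2. \tag{5}$$
The graph of $A$ is sequentially weak-to-strong closed. The point $z=P_S(u)$ satisfies $\langle u-z,y-z\rangle\le0$ for $y\in S$. A Hilbert direct sum of maximal monotone operators, each having $0$ as a zero, is maximal monotone, and its resolvents act coordinatewise. Complex spaces are regarded as real ones.

We write
$$a_n=(x_n+e_n-y_n)/c_n\in Ay_n,\qquad d_n=c_n\|a_n\|.$$
Then (2) implies $\|e_n\|\le\frac{\eta_n}{1-\eta_n}d_n$. The first two lemmas bound $\sum d_n$ for finite sequences satisfying
$$y_n=J_{c_n}(x_n+e_n),\qquad x_{n+1}=y_n+f_n,\qquad\|e_n\|\le\sigma d_n. \tag{6}$$
Given a base $L\ge2$ and $n\ge1$, let $j(n)$ be the largest $j$ with $L^j\mid n$. Let $t(n)\in\{1,\dots,L-1\}$ be the digit of $n$ in that position, and put $n'=n-L^{j(n)}$.

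**Lemma 1** *Let $k\ge1$ and $1\le B\le L^k$ be integers, let $\rho=9k$, and put*
$$c_0=\rho^{kL},\qquad c_n=\rho^{(j(n)+1)L-t(n)}\quad(0<n<L^k).$$
*If (6) holds for $0\le n<B$ and $\sigma\sqrt k\le1/4$, then*
$$\sum_{0<n<B}d_n\le d_0+2\sqrt k\sum_{0\le n<B}\|f_n\|.$$

*Proof* Continuing with $e_n=f_n=0$, we may assume $B=L^k$. Put $D=\sum_{0<n<B}d_n$ and $b_n=c_na_{n'}$. For fixed $m$, the steps $c_n$ with $n'=m$ are distinct powers of $\rho$ smaller than $c_m$. Hence
$$\sum_{0<n<B}\|b_n\|\le\frac{d_0+D}{\rho-1}\le\frac{d_0+D}{8k}. \tag{7}$$
Since $y_{n'}=J_{c_n}(y_{n'}+b_n)$, inequality (5) gives
$$\bigl(\|y_n-y_{n'}\|^2+d_n^2\bigr)^{1/2}\le\|x_n-y_{n'}\|+\|e_n\|+2\|b_n\|. \tag{8}$$
Define
$$V_j=\sum_{0<n\le B,\ L^j\mid n}\|x_n-y_{n-L^j}\|\qquad(0\le j\le k).$$
For $j<k$, let $D_j$ and $E_j$ be the sums of $d_n$ and of $\|e_n\|+2\|b_n\|$ over the indices $0<n<B$ with $j(n)=j$. If $L^{j+1}\mid n$, then
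$$x_n-y_{n-L^{j+1}}=(x_n-y_{n-L^j})+\sum_{t=1}^{L-1}\bigl(y_{n-tL^j}-y_{n-(t+1)L^j}\bigr).$$
Therefore
$$V_{j+1}\le\sum_{L^{j+1}\mid n}\|x_n-y_{n-L^j}\|+\sum_{j(n)=j}\|y_n-y_{n'}\|.$$
By (8) and the triangle inequality in $\mathbb R^2$, we get $(V_{j+1}^2+D_j^2)^{1/2}\le V_j+E_j$. Thus $X_j=(V_j^2+\sum_{l<j}D_l^2)^{1/2}$ satisfies $X_{j+1}\le X_j+E_j$. The Cauchy–Schwarz inequality and (7) now yield
$$D\le\sqrt k\,X_k\le\sqrt k\Bigl(V_0+\sigma D+\frac{d_0+D}{4k}\Bigr)\le\sqrt k\,V_0+\frac D2+\frac{d_0}4.$$
Since $V_0=\sum\|f_n\|$, the claim follows. □

**Lemma 2** *Let $M\ge1$ be an integer, $k=1+\lfloor\log_2M\rfloor$ and $0<\delta\le1/k$. With $L=2$, put*
$$c_0=M,\qquad c_n=\max\{1,\delta2^{j(n)}\}\quad(1\le n\le M).$$
*If (6) holds with $\|f_n\|\le\phi$ for $0\le n\le M$, and $2k\sigma<\delta$, then*
$$\sum_{n=1}^Md_n\le\frac{1+\delta k}{1-2k\sigma/\delta}\Bigl(d_0+\frac{kM\phi}\delta\Bigr).$$

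*Proof* Counting the indices with each value of $j(\cdot)$ gives
$$\sum_{l=1}^Mc_l\le(1+\delta k)M,\qquad\sum_{n'<l\le n}c_l\le2\cdot2^{j(n)}.$$
Let $\alpha=\max_{1\le n\le M}\|a_n\|$ and fix $n\ge 1$. Consider the exact iterates $w_{n'}=y_{n'}$ and $w_l=J_{c_l}w_{l-1}$, with residuals $b_{n'}=a_{n'}$ and $b_l=(w_{l-1}-w_l)/c_l\in Aw_l$. Monotonicity gives $\langle b_{l-1}-b_l,b_l\rangle\ge0$, and hence the classical inequality $\|b_l\|\le\|b_{l-1}\|$. Since $J_c$ and $\mathrm{Id}-J_c$ are nonexpansive,
$$c_n\|a_n-b_n\|\le\sum_{n'<l\le n}(\|e_l\|+\|f_{l-1}\|)\le2^{j(n)}(2\sigma\alpha+\phi).$$
It follows that $\|a_n\|\le\|a_{n'}\|+(2\sigma\alpha+\phi)/\delta$. The map $n\mapsto n'$ reaches $0$ in at most $k$ steps, so
$$\alpha\le d_0/M+k(2\sigma\alpha+\phi)/\delta.$$
Solve for $\alpha$ and use $\sum_{n=1}^M d_n\le(1+\delta k)M\alpha$. □

We now return to (1)–(2). Put $z=P_S(u)$ and $r_n=\|x_n-z\|$. Given a partition of the indices into consecutive blocks $I_i=\{s_i,\dots,s_i+m_i\}$ with $m_i\ge1$, let
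$$\Lambda_i=\sum_{n\in I_i}\lambda_n,\qquad\sigma_i=\max_{n\in I_i}\frac{\eta_n}{1-\eta_n},\qquad R_i=\max_{s_i\le n\le s_{i+1}}r_n.$$
On $I_i$, relations (6) hold with $\sigma=\sigma_i$ and $f_n=\frac{\lambda_n}{1-\lambda_n}(u-x_{n+1})$. In particular, with $C$ independent of $i$,
$$\|f_n\|\le C\lambda_n(1+R_i)\qquad(n\in I_i). \tag{9}$$

**Lemma 3** *Suppose that $\eta_n\to0$, that $(\Lambda_i)$ is bounded, and that*

(i) $\displaystyle\kappa:=\limsup_i\frac{2m_i}{m_i+1}\frac{\sigma_i^2}{\Lambda_i}<1$;

(ii) *for large $i$, $\sum_{s_i<n<s_{i+1}}d_n\le(1+\beta_i)d_{s_i}+K_i\Lambda_i(1+R_i)$, where $\beta_i,K_i\ge0$, $\beta_i\to0$ and $K_i\sigma_i\to0$.*

*Then $x_n\to z$.*

*Proof* Fix $0<\varepsilon<\tau:=(1-\kappa)/2$. There is a constant $Q\ge 0$ such that
$$\langle u-z,y-z\rangle\le\tfrac\varepsilon4(1+\|y-z\|^2)+Q\|a\|^2\qquad\text{whenever }a\in Ay.$$
Otherwise, pairs violating this with $Q=1,2,\dots$ would have $y$ bounded and $a\to0$. A weak cluster point $\hat y$ would lie in $S$ and satisfy $\langle u-z,\hat y-z\rangle\ge\varepsilon/4$, which is impossible.

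Expanding the square in (1) and using $\|a_n\|\le d_n$, we obtain
$$r_{n+1}^2\le\bigl[(1-\lambda_n)^2+\tfrac\varepsilon2\lambda_n\bigr]\|y_n-z\|^2+\tfrac\varepsilon2\lambda_n+\lambda_n^2\|u-z\|^2+2Q\lambda_nd_n^2.$$
Take $i$ large and drop it from the notation. For $n\in I$, (5) gives $\|y_n-z\|^2\le(r_n+\sigma d_n)^2-d_n^2$. Consequently,
$$(1+(2-\varepsilon)\lambda_n)r_{n+1}^2\le r_n^2+\varepsilon\lambda_n+2\sigma Rd_n-(1-\varepsilon)d_n^2. \tag{10}$$
Let $P_n=\prod_{s\le l<n}(1+(2-\varepsilon)\lambda_l)$ and $P=P_{s+m+1}$, so that $1+(2-\varepsilon)\Lambda\le P\le e^{2\Lambda}$. Fix $s<t\le s+m+1$ and put $D=\sum_{s<n<t}d_n$. Multiplying (10) by $P_n$ and summing gives
$$P_tr_t^2\le r_s^2+\varepsilon P\Lambda+2\sigma PR(d_s+D)-(1-\varepsilon)(d_s^2+D^2/m).$$
Applying (ii) to $\frac{m-1}{m+1}D$, we have
$$d_s+D\le(1+\beta)\frac{2m}{m+1}d_s+\frac2{m+1}D+K\Lambda(1+R).$$
We substitute this, maximize over $d_s$ and $D$, and use $2R(1+R)\le1+3R^2$. For large $i$ the result is
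$$P_tr_t^2\le r_s^2+C'\varepsilon\Lambda+gR^2,\qquad g=\frac{(1+\beta)^2}{1-\varepsilon}\frac{4m}{m+1}\sigma^2P^2+3\sigma PK\Lambda, \tag{11}$$
with $C'$ independent of $\varepsilon$ and $i$.

Here $g\to0$. Since $\sigma^2P^2=\sigma^2+o(\Lambda)$ and $2\kappa/(1-\varepsilon)<1+\kappa$, we also have $g\le(1+\kappa)\Lambda$ for large $i$. Hence $P(1-g)\ge1+\tau\Lambda$ for large $i$. Taking the maximum over $t$ in (11), and then $t=s+m+1$, we find
$$R_i^2\le\frac{r_{s_i}^2+C'\varepsilon\Lambda_i}{1-g},\qquad r_{s_{i+1}}^2\le\frac{r_{s_i}^2+C'\varepsilon\Lambda_i}{1+\tau\Lambda_i}.$$
As $\sum\Lambda_i=\infty$, the second inequality gives $\limsup r_{s_i}^2\le C'\varepsilon/\tau$. Since $\varepsilon$ is arbitrary, the first gives $R_i\to0$. □

The last two lemmas serve the lower bounds. For $0<\eta\le1$ and $t>0$, put
$$G(\eta,t)=\log\Bigl(1+\frac{\eta t}{\sqrt{1+t^2}}\Bigr)-\frac12\log(1+t^2).$$
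The first logarithm is at least $\eta t/3$ when $t\le1$, and $G(\eta,t)<0$ when $t\ge2$.

**Lemma 4** *Suppose there is a sequence of quadruples $(s,m,\theta,\omega)$, with integers $m>s\to\infty$, $\omega>0$ and $0<\theta\le\min_{s\le n\le m}\eta_n$, along which*
$$\log\frac{\theta\lambda_{s-1}}{1+c_s\omega}+\sum_{s<n\le m}\bigl[G(\theta,c_n\omega)+\log(1-\lambda_n)\bigr]\to\infty. \tag{12}$$
*Then $(c_n)$ is unstable for $(\eta_n)$.*

*Proof* We may assume that the intervals $[s,m]$ are disjoint. Let $\mathcal H$ be the direct sum of $\mathbb R$ and one copy of $\mathbb C$ for each quadruple. Let $A$ be the normal cone of $\{0\}$ on $\mathbb R$, and multiplication by the corresponding $\mathrm i\omega$ on each plane. Take $u=x_0=(1,0,0,\dots)$. For $n\ge1$, the first coordinate of $x_n-y_n$ is $\lambda_{n-1}$.

Outside the intervals let $e_n=0$. During $[s,m]$ place the errors in the corresponding plane. At time $s$ use the error $\theta\lambda_{s-1}$, which satisfies (2). For $s<n\le m$, let $\zeta$ be the coordinate of $x_n$ in this plane, put $t=c_n\omega$, and use the error $\theta t\zeta/\sqrt{1+t^2}$. The coordinate of $y_n$ is then a real multiple of $\zeta/(1+\mathrm it)$. Its distance from $\zeta$ is therefore at least $t|\zeta|/\sqrt{1+t^2}$, so (2) holds.

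Each of these steps multiplies $|\zeta|$ by $(1-\lambda_n)e^{G(\theta,t)}$. By (12), $\|x_{m+1}\|\to\infty$. □

**Lemma 5** *Let $0<\eta\le1$ and $h>1$. Let $I$ be a finite nonempty set of indices with $\sum_{n\in I}G(\eta,c_n\omega)\le h^2$ for every $\omega>0$. Then there is $E\subset I$ with $|E|\le h^3$ and*
$$\sum_{n\in I\setminus E}c_n\le\frac8{\eta\log h}\sum_{n\in I}c_n.$$

*Proof* Put $\Sigma=\sum_Ic_n$ and $E=\{n\in I:c_n>\Sigma/h^3\}$. For $\omega\le h^3/\Sigma$, the hypothesis gives
$$\frac{\eta\omega}3\sum_{I\setminus E}c_n\le h^2+\frac12\sum_I\log(1+c_n^2\omega^2).$$
Divide by $\omega^2$ and integrate over $[h^2/\Sigma,h^3/\Sigma]$. Since $\int_0^\infty\omega^{-2}\log(1+c^2\omega^2)\,d\omega=\pi c$, we obtain
$$\frac{\eta\log h}3\sum_{I\setminus E}c_n\le\Bigl(1+\frac\pi2\Bigr)\Sigma.\qquad\square$$

## 3 Convergence analysis

**Theorem 1** (i) *For every $(\lambda_n)\subset(0,1)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$, there are steps $c_n\ge1$ that tolerate every null sequence $(\eta_n)$.*

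(ii) *Assume (3). Let $h_n>0$ be nondecreasing, with $h_n/n$ nonincreasing and $h_n\ge(\log n)^2$ for large $n$. Then there are steps $1\le c_n\le e^{h_n}$ that tolerate every $(\eta_n)$ with*
$$\eta_n^2\log n/\log h_n\to0.$$

*Proof* End each block as soon as its weights sum to at least $1$. Then $m_i\ge1$ and $1\le\Lambda_i<2$. Choose integers $k_i,L_i$ with $m_i+1\le L_i^{k_i}$, and use on $I_i$ the first $m_i+1$ steps of Lemma 1.

Suppose that $k_i\sigma_i^2\to0$. Then condition (i) of Lemma 3 holds with $\kappa=0$. By Lemma 1 and (9), condition (ii) holds with $\beta_i=0$ and $K_i=2C\sqrt{k_i}$. Hence $x_n\to P_S(u)$.

For part (i), it suffices to take $k_i=1$ and $L_i=m_i+1$.

For part (ii), write $s=s_i$ and $h=h_s$. For large $i$ we have $s_{i+1}\le3s$, because $\lambda_n\ge1/(n+2)$. Take
$$L_i=\lceil h^{1/3}\rceil,\qquad k_i=\lceil\log(3s)/\log L_i\rceil.$$
Since $(\log s)^2\le h=O(s)$, we have $k_i=O(\log s/\log h)=O(h^{1/2})$. The logarithm of the largest step is $k_iL_i\log(9k_i)=O(h^{5/6}\log h)$, which is at most $h$ for large $i$. On the finitely many remaining blocks put $c_n=1$. Finally, $h_n\le3h$ on $I_i$ for large $i$, so $\sigma_i^2=o(\log h/\log s)$ and $k_i\sigma_i^2\to0$. □

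**Remark** No steps tolerate a constant $\eta_n=\eta>0$. Let $A$ be the normal cone of $\mathbb R\times\{0\}$ in $\mathbb R^2$, and take $u=(0,1)$, $x_0=(\eta,0)$, $e_0=0$ and $e_n=(\eta\lambda_{n-1},0)$. Then (2) holds and $y_n=(\eta,0)$ for all $n$, whereas $P_S(u)=0$.

**Theorem 2** *Assume (3) and (4). There are steps $1\le c_n\le M_n$ that tolerate every $(\eta_n)$ with $\limsup\kappa_n<1$.*

*Proof* Choose the blocks so that $m_i=M_{s_i}$. For large $i$, use on $I_i$ the steps of Lemma 2 with $M=m_i$ and $\delta=(\log s_i)^{-2}$. Put $c_n=1$ on the earlier blocks.

Since $m_i=o(s_i)$, both $\lambda_n/\lambda_{s_i}$ and $M_n/m_i$ tend to $1$ uniformly on $I_i$. Thus $\Lambda_i\sim(m_i+1)\lambda_{s_i}\to0$, and $\limsup\kappa_n<1$ gives condition (i) of Lemma 3.

In Lemma 2 we have $k=O(\log s_i)$ and $\sigma_i=O(s_i^{(q-p)/2})$, so $\delta k\to0$ and $k\sigma_i/\delta\to0$. With (9), that lemma gives condition (ii) of Lemma 3 with $K_i=O((\log s_i)^3)$. □

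## 4 Divergence analysis

The following lower bounds assume nothing about the steps except their size.

**Theorem 3** *Assume (3). Let $h_n>0$ be nondecreasing, with $\log h_n\ge(\log n)^{1/3}$ for large $n$. Let $(\eta_n)$ be nonincreasing, with*
$$\limsup_n\ \eta_n^2\log n/\log h_n=\infty.$$
*Then every sequence $1\le c_n\le e^{h_n}$ is unstable for $(\eta_n)$.*

*Proof* Write $\eta=\eta_N$ and $h=h_N$, and let $N\to\infty$ along a sequence on which $\eta^2\log N/\log h\to\infty$. Since $\log N\le(\log h)^3$, we have
$$\eta\log h\to\infty,\qquad\log N=o(h).$$
Let $W=\{n:N-N^p/2<n\le N\}$ and $\Lambda=\sum_{n\in W}\lambda_{n-1}$. Then $\Lambda$ tends to $1/2$ if $p<1$ and to $\log2$ if $p=1$. So, for large $N$,
$$0.4\le\Lambda\le0.7,\qquad\prod_{n\in W}(1-\lambda_n)\ge\tfrac13,\qquad\lambda_{n-1}\le2N^{-p}\quad(n\in W). \tag{13}$$

Case 1. For infinitely many $N$ there are an interval $\{s+1,\dots,m\}\subset W$ and $\omega>0$ with $\sum_{s<n\le m}G(\eta,c_n\omega)>h^2$. Some term is positive, so $\omega<2$. With $\theta=\eta$, the left side of (12) is at least $h^2-h-O(\log N)$, and Lemma 4 applies.

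Case 2. For all large $N$ in our sequence, the hypothesis of Lemma 5 holds on every interval in $W$. Put
$$k=\Bigl\lfloor\frac{p\log N}{10\log h}\Bigr\rfloor,\qquad\varepsilon_j=h^{-5j}\quad(1\le j\le k).$$
Then $\eta^2k\to\infty$, and $\varepsilon_j\ge N^{-p/2}\ge\lambda_{n-1}$ for $n\in W$. Define a maximal monotone operator on $\mathbb R$, with domain $[0,\infty)$, by
$$B_j(0)=(-\infty,e^{-2h}],\qquad B_j(\xi)=e^{\xi/\varepsilon_j-2h}\quad(\xi>0).$$

Fix $j$ and run (1) for $B_j$ without errors, from $u=x_0=1$. All $o(1)$ terms below are uniform in $j$. We have $0\le y_n\le x_n\le1$. For $1\le n\le N$ we also have $x_n\ge\lambda_{n-1}>e^{-h}\ge c_ne^{-2h}$, which forces $y_n>0$. Therefore
$$d_n^j:=x_n-y_n=c_ne^{y_n/\varepsilon_j-2h}. \tag{14}$$
Since $d_n^j\le1\le c_n$, this gives $y_n\le2h\varepsilon_j$. Hence
$$d_n^j\le x_n\le y_{n-1}+\lambda_{n-1}\le3h\varepsilon_j\qquad(n\in W). \tag{15}$$
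From $y_n-y_{n-1}=\lambda_{n-1}(1-y_{n-1})-d_n^j$ we obtain
$$\sum_{n\in W}d_n^j=\Lambda+o(1),\qquad\sum_{n\in W}|y_n-y_{n-1}|\le2.$$

Split $W$ into intervals, starting a new one whenever $y_n$ differs by more than $\varepsilon_j$ from its value at the start of the current one. There are at most $3/\varepsilon_j$ intervals. By (14), the ratio $d_n^j/c_n$ varies on each by a factor of at most $e^2$. Apply Lemma 5 to each interval, and let $E_j$ be the union of the resulting sets. Then
$$|E_j|\le\frac{3h^3}{\varepsilon_j},\qquad\sum_{n\in E_j}d_n^j\ge\Bigl(1-\frac{8e^2}{\eta\log h}\Bigr)\sum_{n\in W}d_n^j=\Lambda+o(1).$$
For $j\ge2$, the set $E_1\cup\dots\cup E_{j-1}$ has at most $6h^3/\varepsilon_{j-1}$ elements. By (15), the sum of $d_n^j$ over it is at most $18/h$. The sets $E_j'=E_j\setminus\bigcup_{l<j}E_l$ are disjoint, so for large $N$,
$$\sum_{n\in W}\Bigl(\sum_{j=1}^k(d_n^j)^2\Bigr)^{1/2}\ge\sum_{j=1}^k\sum_{n\in E_j'}d_n^j\ge\frac k3. \tag{16}$$

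It remains to combine these operators. Choose large $N_1<N_2<\cdots$ whose data $k_i$ and $B_{ij}$ satisfy $\eta_{N_i}\sqrt{k_i}\ge4^i$, and put $v_i=2^{-i}/\sqrt{k_i}$. On $\mathcal H=\mathbb R\oplus\bigoplus_i\mathbb R^{k_i}$, let $A$ be zero on the first coordinate and $\xi\mapsto v_iB_{ij}(\xi/v_i)$ on coordinate $(i,j)$. Let $u=x_0$ have first coordinate $0$ and coordinate $(i,j)$ equal to $v_i$. This vector lies in $\mathcal H$ because $\sum k_iv_i^2<\infty$.

We place all errors in the first coordinate. Coordinate $(i,j)$ then follows the corresponding scalar run, multiplied by $v_i$, whatever the errors are. Let the first coordinate of $e_n$ be $\eta_n$ times the norm of the remaining coordinates of $x_n-y_n$. Then (2) holds. The first coordinate of $x_n$ obeys $\xi_{n+1}=(1-\lambda_n)(\xi_n+\|e_n\|)$, so (13) and (16) give
$$\xi_{N_i+1}\ge\tfrac19\,\eta_{N_i}v_ik_i\ge2^i/9.\qquad\square$$

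**Corollary** *Assume (3). For each $\varepsilon>0$, some steps $1\le c_n\le\exp((n+1)^\varepsilon)$ tolerate every null sequence. If $c_n\ge1$ and $\log c_n=O(n^\varepsilon)$ for every $\varepsilon>0$, then $(c_n)$ is unstable for some null sequence.*

*Proof* For the first assertion, assume $\varepsilon\le1$ and take $h_n=(n+1)^\varepsilon$ in Theorem 1(ii). For the second, let $h_n$ be the larger of $\exp((\log(n+1))^{1/3})$ and $\max_{m\le n}\log c_m$. Then $\log h_n/\log n\to0$, and Theorem 3 applies to
$$\eta_n=\min\Bigl\{\tfrac12,\ \sup_{m\ge\max\{n,2\}}(\log h_m/\log m)^{1/4}\Bigr\}.\qquad\square$$

Finally, we show that the constant in Theorem 2 is exact.

**Theorem 4** *Assume (3) and (4). If $\liminf\kappa_n>1$, then every sequence $1\le c_n\le M_n$ is unstable for $(\eta_n)$.*

*Proof* After decreasing the tolerances, we may assume that $\kappa_n=\kappa>1$ for large $n$. Then $\eta_n\to0$. Put $T_n=\sum_{l<n}c_l^2$.

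Case 1. $p<1$. For large $s$ let $m=s+\lfloor s/\log s\rfloor$. Let $\theta$ be the minimum of $\eta_n$ and $M$ the maximum of $M_n$ on $[s,m]$. Fix $b\in(0,1)$ with $b^2\kappa>1$, and put $\omega=2b\theta/(M+1)$. On this interval $c_n\omega\le2\theta\to0$. Hence, for large $s$,
$$G(\theta,c_n\omega)\ge b\theta c_n\omega-\frac{c_n^2\omega^2}2=\frac{\omega^2}2c_n(M+1-c_n)\ge\frac{M\omega^2}2\sim b^2\kappa\lambda_s.$$
The sum in (12) is thus at least a positive multiple of $s^{1-p}/\log s$, while the first term is $O(\log s)$. Lemma 4 applies.

Case 2. $p=1$ and $T_N\le M_N^2\log N$ for infinitely many $N$. Take $s=\lfloor N/2\rfloor$, $m=N-1$ and $\omega=(M_N^2\log N)^{-1/2}$. Let $\theta=\min_{s\le n\le m}\eta_n$, which has order $\sqrt{M_N/N}$. Since $\sum_{n<N}c_n^2\omega^2\le1$,
$$\sum_{s<n\le m}G(\theta,c_n\omega)\ge\frac{(m-s)\theta\omega}3-\frac12.$$
The right side has order $\sqrt{N^{1-q}/\log N}$, and the other terms of (12) total $O(\log N)$. Lemma 4 applies again.

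Case 3. $p=1$ and $T_n>M_n^2\log n$ for all large $n$. Let $\gamma=2\kappa/(1+q)$ and take
$$\mathcal H=L^2((0,1);\mathbb C),\quad(Ax)(\omega)=\mathrm i\omega x(\omega),\quad u=0,\quad x_0(\omega)=\omega^{\gamma-1/2}.$$
Put $w_0=x_0$, $w_{n+1}=J_{c_n}w_n$ and $b_n=\|w_n-w_{n+1}\|/\|w_n\|$. The errors $e_n=\eta_nb_nx_n$ produce
$$x_n=w_n\prod_{l<n}(1-\lambda_l)(1+\eta_lb_l)=\frac{w_n}{n+1}\prod_{l<n}(1+\eta_lb_l). \tag{17}$$
The vector $y_n$ is a real multiple of $w_{n+1}$, and $w_n-w_{n+1}=c_nAw_{n+1}$ is orthogonal to $w_{n+1}$. Hence $\|x_n-y_n\|\ge b_n\|x_n\|$, and (2) holds.

We have $|w_n(\omega)|^2=\omega^{2\gamma-1}\prod_{l<n}(1+c_l^2\omega^2)^{-1}$. Substitute $\omega=v/\sqrt{T_n}$. Since $\max_{l\le n}c_l^2/T_n\to0$, the product tends to $e^{-v^2}$, and $T_{n+1}\sim T_n$. By concavity of the logarithm, the product is eventually at most $(1+v^2/r)^{-r}$, where $r=\gamma+2$. Dominated convergence gives
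$$\|w_n\|^2\sim\tfrac12\Gamma(\gamma)T_n^{-\gamma},\qquad\|Aw_n\|^2\sim\tfrac12\Gamma(\gamma+1)T_n^{-\gamma-1},\qquad b_n\sim c_n\sqrt{\gamma/T_n}.$$

Let $U_n=\sum_{l<n}M_l\sim nM_n/(1+q)$. By (4), $\eta_n\sim\frac12(M_n+1)\sqrt{\gamma/U_n}$. Since $(M_n+1)c_n\ge c_n^2+M_n$, we get
$$\log(1+\eta_nb_n)\ge\Bigl(\frac\gamma2-o(1)\Bigr)\frac{c_n^2+M_n}{\sqrt{T_nU_n}}.$$
Extend $T$ and $U$ piecewise linearly to $[1,\infty)$, and put $\psi=(T+U)/\sqrt{TU}\ge2$. Then
$$\sum_{1\le l<n}\frac{c_l^2+M_l}{\sqrt{T_lU_l}}\ge\int_1^n\frac{T'+U'}{\sqrt{TU}}=\int_1^n\Bigl(\psi'+\frac\psi2(\log TU)'\Bigr)\ge\log(T_nU_n)-\psi(1).$$
As $\log T_n=O(\log n)$, it follows from (17) that
$$\log\|x_n\|\ge\frac\gamma2\log U_n-\log n-o(\log n)=(\kappa-1-o(1))\log n\to\infty.\qquad\square$$

**Remark** Our upper and lower bounds do not match for step bounds between $n^p$ and $\exp\exp((\log n)^{1/3})$. For such steps, Theorem 3 still excludes every nonincreasing $(\eta_n)$ with $\eta_n(\log n)^{1/3}$ unbounded. Also, our results concern convergence only, and do not measure the work needed to satisfy (2) at a large step.
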